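\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\var{\mathrm{Var}}
\def\cS{\mathcal S}
\def\cI{\mathcal I}
\def\cU{\mathcal U}
\def\cR{\mathcal R}

\title{\bf The Exact Range of Within-Vector Dependence for the Optimality of Rank-Based Max-Type Independence Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Liu and Feng (2024) test the independence of a $p$-vector and a $q$-vector through the largest of the $N=pq$ pairwise rank correlations. We determine how much dependence within the vectors this statistic tolerates before it ceases to be optimal. We treat Spearman's $\rho$, Kendall's $\tau$, Hoeffding's $D$, Blum--Kiefer--Rosenblatt's $R$ and Bergsma--Dassios--Yanagimoto's $\tau^*$, with continuous margins and $\log N=O(n^{\varpi})$ for some $\varpi<1/8$. Dependence within a vector is measured by Spearman correlations for $\rho,\tau$ and by maximal correlations for $D,R,\tau^*$. Suppose that these are at most $\varepsilon_X,\varepsilon_Y<1$ in absolute value, and are $o(1/\log N)$ outside neighborhoods of sizes $N^{\varsigma_X}$ and $N^{\varsigma_Y}$. On the pentagon
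\[
\varsigma_X\le 1-\varepsilon_X,\qquad \varsigma_Y\le 1-\varepsilon_Y,\qquad \varsigma_X+\varsigma_Y\le 1-\varepsilon_X\varepsilon_Y,
\]
no test has nontrivial minimax power against a standardized rank correlation of size $c\sqrt{2\log N}$ with $c<1$, even if both marginal laws are known, while the max-type test detects every $c>1$. Under strict inequalities the usual Gumbel limit also holds. At every feasible point outside the pentagon we construct $m$-dependent vectors for which the lower bound and the Gumbel limit both fail. For $\rho$ and $\tau$ they can be chosen so that the max-type test is suboptimal with every nonrandom critical value.
\end{abstract}

\section{Introduction}

To look for sparse dependence between two high-dimensional vectors, one can compute a rank correlation for each of the $N=pq$ pairs of coordinates and take the largest. Each correlation is distribution-free under the null hypothesis. Their maximum is not, because the coordinates of one vector may depend on each other. This nuisance dependence affects the critical value, and it may also give other tests information that the maximum ignores.

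For mutual independence, where there is no such nuisance, max-type rank tests were developed by Han, Chen and Liu (2017) and Drton, Han and Shi (2020). Wang, Liu and Feng (2024) treated two vectors. They proved Gumbel limits when almost every statistic is appreciably correlated with only $N^{o(1)}$ others, a condition due to Feng, Jiang, Li and Liu (2022). They also proved rate-optimality. Their upper bound has an unspecified constant, and their lower bound uses Gaussian vectors with independent coordinates. For independent Gaussian statistics the sharp threshold $\sqrt{2\log N}$ is classical (Ingster, 1997; Donoho and Jin, 2004). Correlation can change detection boundaries (Hall and Jin, 2010; Addario-Berry, Broutin, Devroye and Lugosi, 2010), so a lower bound at independent coordinates does not show that a test is optimal for the vectors at hand. Lower bounds for dense Gaussian alternatives are given by Ramdas, Isenberg, Singh and Wasserman (2016) and Han and Shen (2021).

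Polynomially large neighborhoods are partly accessible by the normal comparison method of Berman (1964). When each statistic has $N^{\varsigma}$ neighbors at correlation $\varepsilon$, this method and the second moment method require $\varsigma<(1-\varepsilon)/(1+\varepsilon)$. Particular Gaussian fields are known to behave like independent ones beyond that range. They include the generalized random energy model of Derrida (1985), its nonhierarchical version (Bolthausen and Kistler, 2006), and the sparsely equicorrelated field of Heiny, Jiang, Pham and Qi (2026). These results are the closest to ours. They start from an explicit covariance, whereas here the neighborhoods may overlap in any way and the correlations are known only through upper bounds.

The contributions of this paper are as follows.
\begin{enumerate}
\item[(1)] We prove a lower bound for all tests at given marginal laws. If the neighborhoods are polynomially smaller than $N$, the threshold $\sqrt{2\log N}$ is unimprovable if and only if the null maximum reaches it to first order.
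\item[(2)] We show that this happens throughout a pentagon of neighborhood exponents, and that the Gumbel limit holds when its three inequalities are strict. For $\rho$ and $\tau$, the assumption of Wang, Liu and Feng (2024) corresponds to the corner at the origin.
\item[(3)] We show that the pentagon cannot be enlarged, even among $m$-dependent vectors. For $\rho$ and $\tau$ the loss of optimality persists when the exact null quantile is used as the critical value.
\end{enumerate}

The main step in (2) passes from a single neighborhood, where Slepian's inequality applies, to the whole array. It uses two random walks that stay correlated with each other at every step (Lemma \ref{lem:walk}). The idea of locating a small nonexpanding set by a random walk is borrowed from Arora, Barak and Steurer (2015). Comparing a null model with a planted one is standard in statistical physics; see Zdeborov\'a and Krzakala (2016).

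\textsc{Notation.} We write $s=(i,j)$ and $t=(i',j')$ for pairs of coordinates, and $\zeta=\sqrt{2\log N}$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality, $\|\cdot\|_{\rm op}$ is the operator norm, and $I(\cdot)$ is an indicator. The constant $C$ does not depend on $n$. ``With high probability'' means with probability tending to one.

Section \ref{sec:main} states the results and Section \ref{sec:con} discusses their scope. The theorems are proved in Appendix \ref{app:A} and the lemmas in Appendix \ref{app:B}.

\section{Test statistics and their optimality}\label{sec:main}

We observe $n$ independent copies $(\bm X_k,\bm Y_k)$ of $(\bm X,\bm Y)\in\mathbb R^p\times\mathbb R^q$. The laws $P_X$ and $P_Y$ of the two vectors may depend on $n$. Every coordinate has a continuous distribution, which we may take to be $U(0,1)$. We write $\P_0$ for probabilities under the null hypothesis $P_X\otimes P_Y$. Throughout the paper,
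\[
n\to\infty,\qquad N=pq\to\infty,\qquad \log N=O(n^{\varpi})\ \text{ for some }\varpi<1/8 .
\]

\subsection{The max-type statistics}

Let $\tilde U_s$ be one of the five sample rank correlations between $X_i$ and $Y_j$, as defined in Wang, Liu and Feng (2024). In the \emph{non-degenerate case} of $\rho$ and $\tau$, put $T_s=|\tilde U_s|/\var_0^{1/2}(\tilde U_s)$ and $\kappa=1$.

In the \emph{degenerate case} of $D$, $R$ and $\tau^*$, $\tilde U_s$ is a U-statistic of some order $m$. Under the null hypothesis its second projection has eigenfunctions $2\cos(\pi kx)\cos(\pi ly)$, $k,l\ge1$, with eigenvalues proportional to $(kl)^{-2}$ (Drton, Han and Shi, 2020, Examples 2.1--2.3). List them as $\phi_v$ and $\lambda_1>\lambda_2\ge\cdots$, let $\bar\lambda_v=\lambda_v/\lambda_1$, and put
\[
T_s=\Big\{\frac{(n-1)\tilde U_s}{\lambda_1\binom m2}+\sum_{v\ge1}\bar\lambda_v\Big\}_+^{1/2},\qquad \kappa=\prod_{v\ge2}(1-\bar\lambda_v)^{-1/2}.
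\]

In both cases the max-type statistic is $L=\max_sT_s$. Wang, Liu and Feng (2024) calibrate it by the limit
\begin{equation}\label{eq:gumbel}
\P_0(L^2-2\log N+\log\log N\le y)\to\exp(-\kappa\pi^{-1/2}e^{-y/2}),\qquad y\in\mathbb R,
\end{equation}
so their critical value is $\{1+o(1)\}\zeta$.

Define $\vartheta_s$ like $T_s$, with $\tilde U_s$ replaced by its expectation. Let $H_a(c)$ be the set of joint laws with marginals $P_X,P_Y$ and $\max_s\vartheta_s\ge c\zeta$. For Spearman's $\rho$ this says, up to a factor $1+o(1)$, that some population correlation is at least $c\sqrt{2\log N/n}$ in absolute value. For a test $\Psi$ put
\[
\cR_n(\Psi,c)=\P_0(\Psi=1)+\sup_{P\in H_a(c)}\P_P(\Psi=0),\qquad \cR_n(c)=\inf_\Psi\cR_n(\Psi,c).
\]
The infimum is over all tests. They may be randomized, need not be based on ranks, and may use $P_X$ and $P_Y$. Thus $\cR_n(c)\to1$ means that no test is asymptotically better than guessing.

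Let $\sigma^X_{ii'}$ be the absolute Spearman correlation of $X_i$ and $X_{i'}$ in the non-degenerate case, and their maximal correlation in the degenerate case. Fix a sequence $0\le\varphi_N=o(1/\log N)$ and let $B_i^X=\{i':\sigma^X_{ii'}>\varphi_N\}$. Define $\sigma^Y_{jj'}$ and $B_j^Y$ in the same way. The neighborhood of $s=(i,j)$ is $B_s=B_i^X\times B_j^Y$.

\subsection{A lower bound for all tests}

The first result reduces optimality among all tests to a property of the null distribution of $L$.

\begin{theorem}\label{th:lower}
Consider any of the five correlations.
\begin{itemize}
\item[(i)] For arbitrary $P_X,P_Y$ and $1<c'<c$, $\cR_n\{I(L>c'\zeta),c\}\to0$.
\item[(ii)] Suppose that $\max_s|B_s|\le N^{1-c_*}$ for some $c_*>0$. Then $\cR_n(c)\to1$ for every $c\in(0,1)$ if and only if $L/\zeta\to1$ in $\P_0$-probability.
\end{itemize}
\end{theorem}

\subsection{The region of optimality}

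We now give conditions on the two vectors separately under which this criterion is met.

\begin{assumption}\label{as:dep}
For constants $\varepsilon_X,\varepsilon_Y\in(0,1)$ and $\varsigma_X,\varsigma_Y\ge0$,
\begin{align*}
\max_{i\ne i'}\sigma^X_{ii'}&\le\varepsilon_X,& \max_i|B_i^X|&\le N^{\varsigma_X+o(1)},\\
\max_{j\ne j'}\sigma^Y_{jj'}&\le\varepsilon_Y,& \max_j|B_j^Y|&\le N^{\varsigma_Y+o(1)}.
\end{align*}
\end{assumption}

This involves only pairs of coordinates. It requires no ordering, block structure or joint independence. The three inequalities in the abstract say that $\Theta\le1$, where
\[
\Theta=\max\Big\{\frac{\varsigma_X}{1-\varepsilon_X},\ \frac{\varsigma_Y}{1-\varepsilon_Y},\ \frac{\varsigma_X+\varsigma_Y}{1-\varepsilon_X\varepsilon_Y}\Big\}.
\]

\begin{theorem}\label{th:in}
Consider any of the five correlations, and suppose that Assumption \ref{as:dep} holds.
\begin{itemize}
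\item[(i)] If $\Theta\le1$, then $\cR_n(c)\to1$ for every $c\in(0,1)$.
\item[(ii)] If $\Theta<1$, then the Gumbel limit \eqref{eq:gumbel} holds.
\end{itemize}
\end{theorem}

One may first delete $o(p)$ coordinates of $\bm X$ and $o(q)$ coordinates of $\bm Y$ and impose the assumption on the rest. Indeed, each deleted pair exceeds the threshold in \eqref{eq:gumbel} with probability $O(1/N)$, and the likelihood ratios in the lower bound involve only retained pairs.

The next theorem shows that $\Theta\le1$ cannot be relaxed. Its conditions on $p$ and $q$ only say that neighborhoods of the stated sizes are feasible.

\begin{theorem}\label{th:out}
Suppose that $\Theta>1$, $p\ge N^{\varsigma_X}$ and $q\ge N^{\varsigma_Y}$. Each of the following holds for some $P_X,P_Y$ that satisfy Assumption \ref{as:dep} and consist of mutually independent blocks of at most $N^{\varsigma_X}$, respectively $N^{\varsigma_Y}$, consecutive coordinates.
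\begin{itemize}
\item[(i)] There is $c_0<1$ such that, for all five correlations, $L\le\{c_0+o_{\P}(1)\}\zeta$ under $\P_0$. Hence the test calibrated by \eqref{eq:gumbel} has size tending to zero, and $\cR_n(c)\to0$ for every $c>c_0$.
\item[(ii)] For $\rho$ and $\tau$ there is $c<1$ such that $\cR_n(c)\to0$, whereas for every nonrandom sequence $\ell_n$,
\[
\liminf_{n\to\infty}\cR_n\{I(L>\ell_n),c\}\ge1 .
\]
\end{itemize}
\end{theorem}

\begin{example}
Let $p=q$, let $\bm X$ have independent coordinates, and assume of $\bm Y$ only that $\sigma^Y_{jj'}\le\varepsilon_Y$ for $j\ne j'$. The threshold $\zeta$ is optimal for every such law if and only if $\varepsilon_Y\le1/2$. The Gumbel limit holds for $\varepsilon_Y<1/2$. Normal comparison covers $\varepsilon_Y<1/3$.
\end{example}

\begin{example}
Let $p=q$ and $\varepsilon_X=\varepsilon_Y=1/2$, with neighborhoods of size $p^b$ in both vectors. The threshold $\zeta$ is optimal for every such law if and only if $b\le3/4$. Here the third inequality is the binding one. Normal comparison covers $b<3/5$.
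\end{example}

\section{Conclusion}\label{sec:con}

Under Assumption \ref{as:dep} with $\Theta<1$, the max-type tests of Wang, Liu and Feng (2024) based on the five correlations have the correct asymptotic size and attain the sharp detection constant. Neither a combination with a sum-type statistic nor knowledge of the marginal laws can lower that constant. For feasible exponents with $\Theta>1$, both properties can fail. We have not determined the possible null limits at $\Theta=1$, and we have proved Theorem \ref{th:out}(ii) only for $\rho$ and $\tau$. The better test in that result uses the marginal laws.

\appendix
\section{Proofs of theorems}\label{app:A}

Let $\psi(x)=\sqrt{12}(x-1/2)$. In the non-degenerate case put $\phi_1(x,y)=\psi(x)\psi(y)$, $\bar\lambda_1=1$ and $M=1$, and omit all terms with $v\ge2$. In the degenerate case $M$ is any fixed integer, and $\bar\lambda_v\le1/4$ for $v\ge2$. Define
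\[
\hat\omega_{s,v}=n^{-1/2}\sum_{k=1}^n\phi_v(X_{k,i},Y_{k,j}),\qquad \hat\omega_s=(\hat\omega_{s,v})_{v\le M},\qquad \|x\|_*^2=\sum_{v\le M}\bar\lambda_vx_v^2 .
\]
Let $(\omega_s)$ be the centered Gaussian array with the null covariance of $(\hat\omega_s)$. Each $\omega_s$ is standard normal in $\mathbb R^M$. The matrix $\Xi_{st}=\E\omega_s\omega_t^\top$ is a submatrix of the Kronecker product of two cross-covariance matrices of centered orthonormal functions. Therefore
\begin{equation}\label{eq:xi}
\|\Xi_{st}\|_{\rm op}\le\sigma^X_{ii'}\sigma^Y_{jj'},
\end{equation}
which is at most $\varphi_N$ for $t\notin B_s$. The Gaussian arguments for Theorems \ref{th:lower} and \ref{th:in} use no other property of the array.

\begin{lemma}\label{lem:rank}
The following statements hold.
\begin{itemize}
\item[(a)] For each $\epsilon>0$, $\P_0(|T_s^2-\sum_v\bar\lambda_v\hat\omega_{s,v}^2|>\epsilon)=o(1/N)$.
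\item[(b)] With high $\P_0$-probability, $\max_s\sum_{v>M}\bar\lambda_v\hat\omega_{s,v}^2\le C\zeta^2\sum_{v>M}\bar\lambda_v$, where $C$ is absolute.
\item[(c)] Let $\|\cdot\|$ be $|\cdot|$ or $\|\cdot\|_*$, and let $F$ be the distribution function of $\max_s\|\omega_s\|$. Uniformly in $z>0$,
\[
F\{(1-\zeta^{-3})z\}-o(1)\le\P_0(\max_s\|\hat\omega_s\|\le z)\le F\{(1+\zeta^{-3})z\}+o(1).
\]
The same holds for $N$ independent copies of $\hat\omega_s$ and of $\omega_s$.
\item[(d)] For each $s$, $T_s=\vartheta_s+O_{\P}(1)$, uniformly over all joint laws.
\item[(e)] Suppose that $(X_i,Y_j)$ has density $1+\mu g$ with $|g|\le C$ and $\mu=O(\zeta/\sqrt n)$, and that $g=\phi_1$ in the degenerate case. Then $\vartheta_s=\sqrt n\,|\mu\int g\phi_1|+o(\zeta)$.
\end{itemize}
\end{lemma}

By (a)--(c), under the null hypothesis,
\begin{equation}\label{eq:transfer}
\max_s|\omega_s|\le\{c+o_{\P}(1)\}\zeta\ \text{ for every }M\quad\Longrightarrow\quad L\le\{c+o_{\P}(1)\}\zeta .
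\end{equation}
By the union bound, the premise always holds with $c=1$.

For $0\le a\le1$, put $\omega^{(a)}=a\omega+\sqrt{1-a^2}\,\omega'$, where $\omega'$ is an independent copy of the array.

\begin{lemma}\label{lem:dec}
Let $f>0$ be smooth away from the origin, with $\log f$ being $A$-Lipschitz. Write $f_s=f(\omega_s)$ and $f_t^{(a)}=f(\omega_t^{(a)})$. For every set $\cS$ of pairs,
\[
\Big|\E\prod_{s\in\cS}e^{-f_s}-\prod_{s\in\cS}\E e^{-f_s}\Big|
\le A^2\sum_{s\in\cS}\sup_{0\le a\le1}\E\Big[f_se^{-f_s}\Big\{\varphi_N+1\wedge\sum_{t\in B_s\setminus\{s\}}f_t^{(a)}\Big\}\Big].
\]
\end{lemma}

\subsection*{Proof of Theorem \ref{th:lower}}

Part (i) follows from \eqref{eq:transfer} and Lemma \ref{lem:rank}(d). If $L/\zeta$ does not tend to one, there are $c'<1$ and $\epsilon>0$ with $\P_0(L\le c'\zeta)\ge\epsilon$ along a subsequence. For $c\in(c',1)$, the risk of $I(L>c'\zeta)$ is then at most $1-\epsilon+o(1)$. This proves one direction of (ii).

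Now suppose that $L/\zeta\to1$. We have $\|x\|_*^2\le\frac34x_1^2+\frac14|x|^2$. Using Lemma \ref{lem:rank}(a)--(c) and letting $M\to\infty$ gives $\max_s|\hat\omega_{s,1}|/\zeta\to1$. By (c), the same holds for $Z_s=\omega_{s,1}$. By symmetry,
\begin{equation}\label{eq:reach}
\liminf\P(\max_sZ_s\ge x\zeta)\ge1/2\qquad\text{for every }x<1 .
\end{equation}
Fix $\theta\in(c,1)$ and $\delta=c_*/4$, and put
\[
r_{st}=\E Z_sZ_t,\qquad w_t=\exp(\theta\zeta Z_t-\theta^2\zeta^2/2),\qquad W_s=\sum_{t:\,r_{st}\ge\delta}w_t .
\]

\emph{Step I: choice of the pairs.} Let $m_s(x)=\E(\log W_s\mid Z_s=x\zeta)/\log N$. Given $Z_s=x\zeta$, the variable $Z_t$ equals $r_{st}x\zeta$ plus a residual whose law does not depend on $x$. Hence
\begin{equation}\label{eq:slope}
m_s(x')\ge m_s(x)+2\theta\delta(x'-x),\qquad x'\ge x .
\end{equation}
Put $\theta_k=\theta+k(1-\theta)/4$ and $\epsilon=\theta\delta(1-\theta)/4$. Gaussian concentration gives
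\begin{equation}\label{eq:conc}
\P\{|\log W_s/\log N-m_s(x)|\ge\epsilon\mid Z_s=x\zeta\}\le2N^{-\epsilon^2/4}.
\end{equation}
Let $\cS=\{s:m_s(\theta_2)\le1\}$. If $s\notin\cS$ and $Z_s\ge\theta_3\zeta$, then \eqref{eq:slope} and \eqref{eq:conc} show that $W_s>N^{1+\epsilon}$, except with conditional probability $2N^{-\epsilon^2/4}$. On the other hand, $\P(\sum_tw_t>N^{1+\epsilon})\le N^{-\epsilon}$. Thus, for $x\in(\theta_3,1)$,
\[
\P\big(\max_{s\notin\cS}Z_s\ge x\zeta\big)\le N^{-\epsilon}+2N^{1-x^2-\epsilon^2/4}.
\]
This tends to zero for all $x$ close to one. By \eqref{eq:reach} and the union bound, $|\cS|N^{-x^2}\ge1/3$ eventually for all such $x$. So $|\cS|=N^{1-o(1)}$.

\emph{Step II: the Gaussian likelihood ratio.} Apply Lemma \ref{lem:dec} to $f_s=\lambda w_s/|\cS|$, where $\lambda>0$ is fixed. Write $\P_s$ for the measure with density $w_s$. The bound of the lemma is at most
\begin{equation}\label{eq:lrbound}
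\lambda\zeta^2\sup_{s\in\cS,\,a}\E_s\Big\{\varphi_N+1\wedge\frac{\lambda}{|\cS|}\sum_{t\in B_s}w_t^{(a)}\Big\}.
\end{equation}
Under $\P_s$ we have $Z_s^{(a)}\sim N(a\theta\zeta,1)$, and the conditional law of $Z^{(a)}$ given $Z_s^{(a)}$ is unchanged. By \eqref{eq:slope} and \eqref{eq:conc}, $W_s^{(a)}\le N^{1-\epsilon}$ except with probability $N^{-(\theta_1-\theta)^2}+2N^{-\epsilon^2/4}$. The terms with $t\in B_s$ and $r_{st}<\delta$ have total $\P_s$-expectation at most $N^{1-c_*+2\delta}=N^{1-c_*/2}$. Since $\zeta^2\varphi_N\to0$, \eqref{eq:lrbound} tends to zero.

Under $\P_s$ we also have $f_s=N^{\theta^2-1+o_{\P}(1)}\to0$. Hence $|\cS|\,\E(1-e^{-f_s})=\lambda\E_s\{(1-e^{-f_s})/f_s\}\to\lambda$. The Laplace transform of $|\cS|^{-1}\sum_{s\in\cS}w_s$ therefore tends to $e^{-\lambda}$, and this average tends to one in probability.

\emph{Step III: the alternatives.} Let $\mu=\theta\zeta/\sqrt n$, and let $Q_s$ have density $1+\mu\phi_1(X_i,Y_j)$ with respect to $P_X\otimes P_Y$. Since $\phi_1$ is a product of bounded centered functions, $Q_s$ has marginals $P_X,P_Y$. By Lemma \ref{lem:rank}(e), $Q_s\in H_a(c)$ for large $n$. Taylor expansion and Hoeffding's inequality give, uniformly in $s$,
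\[
\sum_{k}\log\{1+\mu\phi_1(X_{k,i},Y_{k,j})\}=\theta\zeta\hat\omega_{s,1}-\theta^2\zeta^2/2+O_{\P}(\zeta^3/\sqrt n).
\]
So the logarithm of the likelihood ratio of $|\cS|^{-1}\sum_{s\in\cS}Q_s^{\otimes n}$ is $G\{(\hat\omega_{s,1})_s\}+o_{\P}(1)$, where
\[
G(x)=\log\Big\{|\cS|^{-1}\sum_{s\in\cS}\exp(\theta\zeta x_s-\theta^2\zeta^2/2)\Big\}.
\]
For $k\le3$, the absolute values of the $k$th order partial derivatives of $G$ sum to $O(\zeta^k)$. Replace the $n$ summands of $\hat\omega$ by Gaussian vectors one at a time. This changes the expectation of a function of $G$ with three bounded derivatives by $O\{\zeta^3n^{-1/2}(1+\E\max_s|Z_s|^3)\}=o(1)$. By Step II the likelihood ratio tends to one in probability. It has mean one, so the total variation distance between the mixture and $\P_0$ tends to zero. Thus $\cR_n(c)\to1$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:in}}

The main lemma says that a typical pair can be raised to height $\zeta$ without lifting a neighbor to that height.

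\begin{lemma}\label{lem:iso}
Under Assumption \ref{as:dep} with $\Theta<1$, there are $\eta>0$ and a set $\cS$ of $\{1-o(1)\}N$ pairs such that, for $s\in\cS$ and $|x|\le(1+\eta)\zeta$,
\[
\E\max_{t\in B_s\setminus\{s\}}|\omega_t+\Xi_{ts}x|\le(1-\eta)\zeta .
\]
\end{lemma}

\emph{Step I: the Gaussian limit for $\Theta<1$.} Put $z=z_y=(2\log N-\log\log N+y)^{1/2}$ and $\kappa_M=\prod_{v=2}^M(1-\bar\lambda_v)^{-1/2}$. By Zolotarev (1961),
\[
\P(\|\omega_s\|_*>r)\sim\kappa_M\sqrt{2/\pi}\,r^{-1}e^{-r^2/2},\qquad r\to\infty .
\]
Let $\xi_s=z(\|\omega_s\|_*-z)$ and $\Lambda_M(y)=\kappa_M\pi^{-1/2}e^{-y/2}$. It follows that $N\P(\xi_s>x)\to\Lambda_M(y)e^{-x}$, and that $N\P(\xi_s>-x)\le Ce^{2x}$ for $x\ge0$. For fixed $b\ge\max(3,2/\eta)$, dominated convergence gives
\begin{equation}\label{eq:soft}
N\E e^{-b|\xi_s|}\to2b\Lambda_M(y)/(b^2-1).
\end{equation}
Take $f_s=e^{b\xi_s}$. Both $f_se^{-f_s}$ and $|e^{-f_s}-I(\xi_s\le0)|$ are at most $e^{-b|\xi_s|}$.

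Fix $s\in\cS$ and condition on $\omega_s=x$, where $|x|\le(1+\eta)\zeta$. Then $\omega_t^{(a)}$ equals $a\Xi_{ts}x$ plus the residual $\omega_t^{(a)}-a\Xi_{ts}\omega_s$. Adding an independent copy of $(a\Xi_{ts}\omega_s)_t$ to the residuals restores the law of $\omega$. By Jensen's inequality and Lemma \ref{lem:iso}, the conditional mean of $\max_{t\in B_s\setminus\{s\}}|\omega_t^{(a)}|$ is at most $(1-\eta)\zeta$. By concentration, this maximum exceeds $(1-\eta/2)\zeta$ with conditional probability at most $N^{-\eta^2/4}$. Otherwise $\sum_{t\in B_s\setminus\{s\}}f_t^{(a)}\le N^{1-b\eta+o(1)}$.

The bound in Lemma \ref{lem:dec} is therefore at most
\[
C\zeta^2\big\{\varphi_N+N^{-\eta^2/4}+N^{1-b\eta+o(1)}+N\P(|\omega_s|>(1+\eta)\zeta)\big\}=o(1).
\]
The pairs outside $\cS$ exceed $z$ with total probability $o(1)$. Letting $b\to\infty$ in \eqref{eq:soft}, we obtain
\begin{equation}\label{eq:gaussgumbel}
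\P(\max_s\|\omega_s\|_*\le z_y)\to\exp\{-\Lambda_M(y)\}.
\end{equation}

\emph{Step II: proof of (ii).} By Lemma \ref{lem:rank}(c), \eqref{eq:gaussgumbel} holds for $\hat\omega$ as well. With Lemma \ref{lem:rank}(a), this settles the non-degenerate case.

In the degenerate case we use Theorem 4.1 of Drton, Han and Shi (2020), with the exponent computed in their Corollary 4.1. It says that the null tail of $T_s^2$ is asymptotic to that of $\sum_v\bar\lambda_v\chi^2_{1,v}$, a weighted sum of independent $\chi_1^2$ variables, at arguments $O(n^\varpi)$. With Zolotarev's formula for the infinite sum, $N\P_0(T_s>z_y)\to\Lambda(y):=\kappa\pi^{-1/2}e^{-y/2}$.

Let $E_s=\{T_s>z_y\}$ and $E_s'=\{\|\hat\omega_s\|_*>z_{y+\epsilon}\}$. Lemma \ref{lem:rank}(a) gives $\P_0(E_s'\setminus E_s)=o(1/N)$. Lemma \ref{lem:rank}(c) for independent copies gives $N\P_0(E_s')\to\Lambda_M(y+\epsilon)$. Hence
\[
\limsup\big|\P_0(\cup_sE_s)-\P_0(\cup_sE_s')\big|\le\Lambda(y)-\Lambda_M(y+\epsilon).
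\]
Letting $M\to\infty$ and $\epsilon\to0$ proves \eqref{eq:gumbel}.

\emph{Step III: proof of (i).} Let $\Theta\le1$, $M=1$ and $\delta>0$. Stack $k=\lceil N^\delta\rceil$ independent copies of the Gaussian array to form a $kp\times q$ array. It satisfies \eqref{eq:xi} and Assumption \ref{as:dep}, with both exponents divided by $1+\delta$. By Step I its largest absolute entry exceeds $\zeta$ with high probability. So $\P(\max_s|\omega_s|\ge\zeta)\ge1/(2k)$ eventually, and concentration gives
\[
\E\max_s|\omega_s|\ge\zeta-\sqrt{2\log(2k)}=\{1-\sqrt\delta-o(1)\}\zeta .
\]
As $\delta$ is arbitrary, $\max_s|\omega_s|/\zeta\to1$ in probability. Lemma \ref{lem:rank} and \eqref{eq:transfer} give $L/\zeta\to1$. Since $|B_s|\le N^{1-\varepsilon_X\varepsilon_Y+o(1)}$, Theorem \ref{th:lower}(ii) applies. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:out}}

\emph{Step I: the laws.} Up to exchanging $\bm X$ and $\bm Y$, there are two cases.
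\begin{itemize}
\item \emph{Case 1:} $\varsigma_X>1-\varepsilon_X$. Put $e_Y=1$ and $b_Y=0$.
\item \emph{Case 2:} only the third inequality of the pentagon fails, so that $\varsigma_X,\varsigma_Y>0$. Put $e_Y=\varepsilon_Y$ and take $b_Y$ slightly below $\varsigma_Y$.
\end{itemize}
Take $e_X$ slightly below $\varepsilon_X$ and $b_X$ slightly below $\varsigma_X$. With $e_0=e_Xe_Y$ and $h=1-b_X-b_Y$, we then have $0<h<e_0$. Put
\[
c_0=\sqrt{e_0h}+\sqrt{(1-e_0)(1-h)}<1 .
\]

Split $\bm X$ into independent blocks with sizes between $N^{b_X}$ and $3N^{b_X}$. Each block has its own independent latent variables $V\sim U(0,1)$ and $G\sim N(0,I_\nu)$. Independently for each $i$ in the block, let $X_i=V$ with probability $\sqrt{e_X}$, and otherwise let
\[
X_i=\Phi\big(\gamma\langle u_i,G\rangle+\sqrt{1-\gamma^2}\,G_i'\big).
\]
Here $\Phi$ is the standard normal distribution function, the $G_i'$ are independent standard normal variables, the $u_i$ are fixed unit vectors, and $\gamma\ge0$ is a small constant. Maximal correlations in a block are at most $e_X+\gamma^2\le\varepsilon_X$.

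In Case 2, split $\bm Y$ into independent blocks with sizes between $N^{b_Y}$ and $3N^{b_Y}$. Each coordinate copies a uniform block variable $V'$ with probability $\sqrt{e_Y}$, and is otherwise an independent uniform variable. In Case 1 the blocks are single coordinates and $V'=Y_j$. Assumption \ref{as:dep} holds, and there are $N^{h+o(1)}$ pairs of blocks.

\emph{Step II: proof of (i).} Take $\gamma=0$. Then $\omega_s=\sqrt{e_0}\,\omega^\circ+\sqrt{1-e_0}\,\omega_s^\bullet$, where the two vectors are independent and standard normal, and $\omega^\circ$ depends only on the pair of blocks. By union bounds, simultaneously for all $s$,
\[
|\omega^\circ|^2\le\{h+o_{\P}(1)\}\zeta^2,\qquad |\omega^\circ|^2+|\omega_s^\bullet|^2\le\{1+o_{\P}(1)\}\zeta^2 .
\]
Since $h<e_0$, these imply $\max_s|\omega_s|\le\{c_0+o_{\P}(1)\}\zeta$. Now use \eqref{eq:transfer} and Lemma \ref{lem:rank}(d).

\emph{Step III: parameters for (ii).} Take $\gamma>0$. The function $\psi\circ\Phi$ is odd, with first Hermite coefficient $\sqrt{3/\pi}$. Thus
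\begin{equation}\label{eq:decomp}
\psi(X_i)=\sqrt{e_X}\,\psi(V)+a'\langle u_i,G\rangle+\Delta_i+\xi_i,\qquad a'=(1-\sqrt{e_X})\sqrt{3/\pi}\,\gamma ,
\end{equation}
where $\xi_i=\psi(X_i)-\E\{\psi(X_i)\mid V,G\}$, and $\Delta_i$ collects the Hermite terms of degree at least three. Terms of different kinds are uncorrelated, the $\xi_i$ are uncorrelated with a common variance, and $\E\Delta_i^2\le\gamma^6$. Put $a=a'\sqrt{e_Y}$ and $\nu=\lceil a^2\zeta^2\rceil$.

Let $J(x)=x-1-\log x$, $A_1=\frac12\sqrt{e_0/h}$ and $A_2=\frac12\sqrt{(1-e_0)/(1-h)}$, so that $A_1>A_2$. Define
\[
F(y,r)=y-A_2y^2-(A_1-A_2)J(r+y^2)-A_2J(r)-1/(4A_2).
\]
The function $F(\cdot,1)$ attains its maximum over $[0,\infty)$ at some $y_*>0$. Since $J'(1)=0<J'(1+y_*^2)$, there is $r_*\in(0,1)$ with $r_*+y_*^2>1$ and $F(y_*,r_*)>F(y_*,1)$. Neither number depends on $\gamma$. Put $c_1=c_0+a^2F(y_*,1)$.

\emph{Step IV: the null maximum exceeds $c_1\zeta$.} Draw the $u_i$ independently and uniformly from the sphere. A statement that holds with high probability jointly over them and the Gaussian array also holds for some deterministic choice. By \eqref{eq:decomp}, within a pair of blocks,
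\[
\omega_s=\sqrt{e_0}\,\omega^\circ+a\langle u_i,g\rangle+R_s+R_s',
\]
with independent Gaussian terms given the $u_i$, and $g\sim N(0,I_\nu)$. Here $\var R_s'\le\gamma^6$, so $\max_s|R_s'|\le2\gamma^3\zeta$ with high probability. The covariance of $R$ is
\[
e_Y\E\xi_i^2\,I(i=i')+(e_X+a'^2\langle u_i,u_{i'}\rangle)(1-e_Y)I(j=j')+(1-e_Y)\E\xi_i^2\,I(s=t).
\]

The variables $(\omega^\circ,g)$ are independent across pairs of blocks. By the normal and chi-square tails, with high probability some pair of blocks has
\[
|g|^2\ge(r_*+y_*^2)a^2\zeta^2,\qquad \omega^\circ\ge\zeta\{h-a^2J(r_*+y_*^2)\}^{1/2}-o(\zeta).
\]
Keep those $i$ in it with $\langle u_i,g/|g|\rangle\ge y_*(r_*+y_*^2)^{-1/2}$. They satisfy $a\langle u_i,g\rangle\ge a^2y_*\zeta$. A spherical cap $\{u:u_1\ge x\}$ has measure $(1-x^2)^{\nu/2+o(\nu)}$. Hence their number is $N^{b_1+o(1)}$, where $b_1=b_X-a^2\log(1+y_*^2/r_*)$.

Let $b=b_1+b_Y$ and $v=\var R_s=1-e_0-a^2-O(\gamma^6)$. We claim that the maximum of $R_s$ over the kept pairs is at least $\{\sqrt{bv}-o_{\P}(1)\}\zeta$. In Case 1 the $R_s$ are independent, and the claim is immediate.

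In Case 2, Slepian's inequality lets us replace $\langle u_i,u_{i'}\rangle$ by one. Then $R$ is a sum of independent row, column and cell effects, with variances $v_1,v_2,v_3$. The inequalities $b_X<1-e_X$, $b_Y<1-e_Y$ and $b_X+b_Y>1-e_0$ imply $bv_1/v<b_1$ and $bv_2/v<b_Y$ for small $\gamma$. Keep the rows whose effect exceeds $v_1\sqrt{b/v}\,\zeta$ and the columns whose effect exceeds $v_2\sqrt{b/v}\,\zeta$. There remain $N^{bv_3/v+o(1)}$ cells, and their largest effect is $\{v_3\sqrt{b/v}+o_{\P}(1)\}\zeta$. This proves the claim.

Add these contributions and use Lemma \ref{lem:rank}(a) and (c). Under $\P_0$ we get $L\ge\{c_2-o_{\P}(1)\}\zeta$, where
\[
c_2=\sqrt{e_0\{h-a^2J(r_*+y_*^2)\}}+a^2y_*+\sqrt{bv}-2\gamma^3=c_0+a^2F(y_*,r_*)+O(\gamma^3).
\]
The expansion uses $\log(1+y^2/r)=y^2+J(r)-J(r+y^2)$. As $a$ is proportional to $\gamma$, we can fix $\gamma$ so small that $0<c_1<c_2<1$. Fix $c\in(c_1,c_2)$.

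\emph{Step V: a consistent test against $H_a(c)$.} For each observation, draw the latent variables of $\bm X$ from their conditional law given $\bm X$, and likewise for $\bm Y$. For a pair $s$, let $\beta_1=\psi(V)\psi(V')$, $\Gamma=G\psi(V')$ and $\beta_2=\langle u_i,\Gamma\rangle$, and define $\beta_3$ by
\[
\psi(X_i)\psi(Y_j)=\sqrt{e_0}\,\beta_1+a\beta_2+\sqrt{1-e_0-a^2}\,\beta_3 .
\]
Let $\hat x_1,\hat x_2,\hat x_3,\hat g$ be the sample sums of $\beta_1,\beta_2,\beta_3,\Gamma$, divided by $\zeta\sqrt n$. Choose $\eta>0$ with $c_1+A_1\eta<c$. Accept the null hypothesis if and only if, for every $s$,
\begin{equation}\label{eq:accept}
\hat x_1^2+\hat x_2^2+\hat x_3^2\le1+\eta,\qquad \hat x_1^2+a^2J(1\vee|\hat g|^2/a^2)\le h+\eta,\qquad T_s\le|\hat\omega_s|+1 .
\end{equation}

Under the null hypothesis, $\beta_1,\beta_2,\beta_3$ are centered, orthonormal and sub-Gaussian. Bernstein's inequality and a finite net show that the first condition holds for all $s$ with high probability. Given all the variables $V,V'$, the vector $\zeta\hat g$ is centered Gaussian with covariance $\{1+o_{\P}(1)\}I_\nu$, uniformly over blocks. Outside an event of probability $o(1)$, Chernoff bounds then show that the second condition fails with probability at most $N^{-h-\eta+o(1)}$ for each pair of blocks. The third condition is covered by Lemma \ref{lem:rank}(a). So the size tends to zero.

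Now take any law in $H_a(c)$ and a pair with $\vartheta_s\ge c\zeta$. The variables $G$ and $V'$ keep their marginal laws. Since $\psi^2\le3$, the component $\Gamma^\perp$ of $\Gamma$ orthogonal to $u_i$ has second moment matrix at most $3I$. Moreover, $|\E\Gamma^\perp|\le1$ and $\E|\Gamma^\perp|^2=\nu+O(\sqrt\nu)$. Its centered and normalized sample sum $S$ therefore satisfies $\E|S|^2=\nu+O(\sqrt\nu)$ and $\var|S|^2=O(\nu+\nu^2/n)$. For any fixed $d\ne0$ we have $|d+S|^2\ge|S|^2-\langle S,d/|d|\rangle^2$. It follows that
\[
|\hat g|^2\ge\hat x_2^2+a^2-o_{\P}(1),
\]
uniformly over the alternative. Put $y=|\hat x_2|/a$. On the event \eqref{eq:accept},
\begin{align*}
|\hat\omega_s|/\zeta&\le\frac{e_0}{4A_1}+A_1\hat x_1^2+a^2y+\frac{1-e_0-a^2}{4A_2}+A_2\hat x_3^2\\
&\le c_0+a^2F(y,1)+A_1\eta+o_{\P}(1)\le c_1+A_1\eta+o_{\P}(1).
\end{align*}
Here the first two conditions in \eqref{eq:accept} were added with weights $A_2$ and $A_1-A_2$. But $T_s\ge c\zeta-O_{\P}(1)$ by Lemma \ref{lem:rank}(d). Hence the test rejects with high probability, and $\cR_n(c)\to0$.

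\emph{Step VI: every critical value fails.} Fix $c<c'<c''<c_2$. Along any subsequence with $\ell_n\le c''\zeta$, the size tends to one by Step IV. So assume that $\ell_n>c''\zeta$.

Fix $j$. Let $E_i$ be the event that, after column $j$ is deleted, row $i$ and no other row contains a statistic above $\ell_n$. These events are disjoint, so some $i$ has $\P_0(E_i)\le1/p=o(1)$. Put $\xi_j'=\psi(Y_j)$ in Case 1 and $\xi_j'=\psi(Y_j)-\E\{\psi(Y_j)\mid V'\}$ in Case 2. Tilt the null law, including the latent variables, by $1+\mu\xi_i\xi_j'$. This preserves $P_X$ and $P_Y$. By Lemma \ref{lem:rank}(e), we can choose $\mu=O(\zeta/\sqrt n)$ so that $\vartheta_{ij}\sim c'\zeta$. The resulting law belongs to $H_a(c)$.

Under this law, deleting either $X_i$ or $Y_j$ leaves data with exactly the null law. Therefore
\[
\P(L>\ell_n)\le\P_0(L>\ell_n)+\P_0(E_i)+\P(T_{ij}>\ell_n)=\P_0(L>\ell_n)+o(1).
\]
This completes the proof. \hfill$\Box$

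\section{Proofs of lemmas}\label{app:B}

\subsection*{Proof of Lemma \ref{lem:rank}}

(a) Each statistic is a U-statistic with a bounded kernel or, for Spearman's $\rho$, a convex combination of two of them (Hoeffding, 1948). A completely degenerate U-statistic $H^{(l)}$ of order $l$ with a bounded kernel satisfies $\P(n^{l/2}|H^{(l)}|>x)\le C\exp(-x^{2/l}/C)$ (Arcones and Gin\'e, 1993, Proposition 2.3(c)). Thus, except with probability $O(N^{-2})$, the Hoeffding component of order $l$ is $O\{(\log N/n)^{l/2}\}$.

In the non-degenerate case this gives $T_s=|\hat\omega_{s,1}|+O(\log N/\sqrt n)$ and $|\hat\omega_{s,1}|=O(\zeta)$. In the degenerate case the expression in braces in the definition of $T_s$ equals
\[
\sum_v\bar\lambda_v\hat\omega_{s,v}^2-\frac1n\sum_k\sum_v\bar\lambda_v\{\phi_v^2(X_{k,i},Y_{k,j})-1\}+O(\zeta^3/\sqrt n).
\]
Hoeffding's inequality controls the middle term.

(b) The $\phi_v$ are uniformly bounded, so $\E\exp(\hat\omega_{s,v}^2/C)\le2$. By Jensen's inequality the same bound holds for any weighted average over $v$. Apply Markov's inequality and the union bound.

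(c) Using a net of the sphere, each norm is a maximum of $(C\zeta^2)^M$ linear forms, up to a factor $1+O(\zeta^{-4})$. Applied to the summands of $\hat\omega_s$, these forms are bounded and have variances bounded away from zero. For $d$ such forms, Gaussian approximation over rectangles has error at most $C\{\log^7(dn)/n\}^{1/6}$ (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1). Here $d=N(C\zeta^2)^M$, so the error is $o(1)$.

(d) In the non-degenerate case $\var\,\tilde U_s\le C/n$, which suffices. Before symmetrization, the kernel of $D$ or $R$ is a constant times a product of two bounded factors. Given a reference point $(x,y)$ formed from the remaining observations, these factors are independent. Each has conditional mean $2\Delta(x,y)$, where $\Delta(x,y)=\P(X_i\le x,Y_j\le y)-xy$. Hence $\E\tilde U_s$ is a positive constant times $\E\Delta^2$.

Conditioning on one observation leaves at least one factor to be averaged. So the first projection has second moment at most $C\E\Delta^2$, and
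\[
\var\,\tilde U_s\le C(\E\tilde U_s/n+n^{-2}).
\]
The same holds for $\tau^*$, whose sample version is a fixed positive combination of those of $D$ and $R$ (Drton, Han and Shi, 2020, equation (3.2)). Thus $\E(T_s^2-\vartheta_s^2)^2\le C\vartheta_s^2$. Finally, $|T_s-\vartheta_s|\le|T_s^2-\vartheta_s^2|/\vartheta_s$.

(e) Expand the product density in powers of $\mu$. In the non-degenerate case the first null projection is a multiple of $\phi_1$, and the remaining terms are $O(\mu^2)$. In the degenerate case $\E\tilde U_s=\binom m2\lambda_1\mu^2+O(\mu^3)$. \hfill$\Box$

\subsection*{Proof of Lemma \ref{lem:dec}}

Order $\cS$ and put $F_s=\exp(-\sum_{t\in\cS,\,t<s}f_t)$. By telescoping, the left side is at most $\sum_s|\mathrm{Cov}(e^{-f_s},F_s)|$. The Gaussian covariance identity (see Chatterjee, 2014) gives
\[
\mathrm{Cov}(e^{-f_s},F_s)=\int_0^1\sum_{t<s}\E\big\langle\nabla e^{-f}(\omega_s),\,\Xi_{st}\nabla_tF_s(\omega^{(a)})\big\rangle\,da .
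\]
We have $|\nabla e^{-f}|\le Afe^{-f}$, $|\nabla_tF_s|\le Af_tF_s$ and $\sum_{t<s}f_tF_s\le1$. Now use $\|\Xi_{st}\|_{\rm op}\le\varphi_N$ outside $B_s$ and $\|\Xi_{st}\|_{\rm op}\le1$ inside $B_s$. \hfill$\Box$

\subsection*{Proof of Lemma \ref{lem:iso}}

Fix $\theta\in(\sqrt\Theta,1)$ and a finite set $\cU$ of unit vectors in $\mathbb R^M$. Let $\cI$ be the set of $\alpha=(s,u)$ with $u\in\cU$, and put
\[
Z_\alpha=\langle u,\omega_s\rangle,\qquad r_{\alpha\beta}=\E Z_\alpha Z_\beta,\qquad w_\alpha=\exp(\theta\zeta Z_\alpha-\theta^2\zeta^2/2).
\]
The measure $\P_\alpha$ with density $w_\alpha$ shifts $Z_\beta$ by $\theta\zeta r_{\alpha\beta}$. Call a set \emph{local} if it is contained in some $B_s\times\{u\}$. We need three further lemmas, which are proved below.

\begin{lemma}\label{lem:local}
There is $c>0$ such that, for large $N$, every nonempty local set $S$ satisfies $\E(\sum_{\alpha\in S}w_\alpha-\max_{\alpha\in S}w_\alpha)\le N^{-c}|S|$.
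\end{lemma}

\begin{lemma}\label{lem:walk}
Let $(r_{\alpha\beta})$ be a correlation matrix on a finite set $\cI$. Let $K$ be symmetric with nonnegative entries, row sums at most one and total sum at least $b|\cI|$, where $b>0$. Suppose that $K(\alpha,\beta)=0$ unless $r_{\alpha\beta}\ge\delta>0$. For each $k\ge1$ there are $\gamma=\gamma(b,\delta,k)>0$ and $\alpha_0,\ldots,\alpha_k\in\cI$ such that the restriction $K_S$ of $K$ to $S=\bigcup_{l=0}^k\{\beta:r_{\alpha_l\beta}^2\ge\gamma\}$ satisfies $\|K_S\|_{\rm op}^k\ge\gamma|\cI|^{-1/2}$.
\end{lemma}

\begin{lemma}\label{lem:plant}
Fix $\delta,\chi\in(0,1)$. Let $W_\alpha=\sum_{\beta:\,r_{\alpha\beta}\ge\delta}w_\beta$ and $\pi_\alpha=\P_\alpha(W_\alpha\ge N^\chi w_\alpha)$. Then $\sum_\alpha\pi_\alpha=o(N)$.
\end{lemma}

Let $\bar\varepsilon=\max(\varepsilon_X,\varepsilon_Y)$. Choose $\delta,\chi,\eta>0$ so that
\[
\theta+(1-\theta)\bar\varepsilon+\chi/(2\theta)<1-5\eta,\qquad \sqrt{\varsigma_X+\varsigma_Y}+\delta<1-5\eta ,
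\]
and let $\cU$ be an $\eta$-net of the sphere. Let $\cS$ consist of the pairs $s$ with $\pi_{(s,u)}\le1/4$ for all $u\in\cU$. By Lemma \ref{lem:plant}, $|\cS|/N\to1$.

Take $\alpha=(s,u)$ with $s\in\cS$. With $\P_\alpha$-probability at least $1/2$, both $W_\alpha<N^\chi w_\alpha$ and $Z_\alpha\le\theta\zeta+1$ hold. So, with $\P$-probability at least $1/2$,
\[
\max_{\beta:\,r_{\alpha\beta}\ge\delta}(Z_\beta+\theta\zeta r_{\alpha\beta})\le\theta\zeta+1+\chi\zeta/(2\theta).
\]
Consider $\beta\in(B_s\setminus\{s\})\times\cU$. All these indices have $r_{\alpha\beta}\le\bar\varepsilon$. For those with $r_{\alpha\beta}<\delta$, the union bound gives $\max_\beta(Z_\beta+\zeta r_{\alpha\beta})\le\{\sqrt{\varsigma_X+\varsigma_Y}+\delta+o_{\P}(1)\}\zeta$. The mean and median of a maximum of Gaussian variables with unit variances differ by $O(1)$. Hence, for large $N$,
\[
\E\max_{t\in B_s\setminus\{s\}}\max_{u'\in\cU}\langle u',\omega_t+\zeta\Xi_{ts}u\rangle\le(1-5\eta)\zeta .
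\]
Every $x$ with $|x|=(1+\eta)\zeta$ is within $2\eta\zeta$ of some $\zeta u$. Also, $(1-\eta)|y|\le\max_{u'\in\cU}\langle u',y\rangle$ for all $y$. The expectation in the lemma is therefore at most $(1-3\eta)\zeta/(1-\eta)\le(1-\eta)\zeta$. It is convex in $x$, so the bound extends to the ball. \hfill$\Box$

\subsection*{Proof of Lemma \ref{lem:local}}

Index $S$ by pairs $(i,j)$. By \eqref{eq:xi}, the correlations of $Z$ on $S$ are at most those of
\[
Z^*_{ij}=\sqrt{\varepsilon_X\varepsilon_Y}\,G+\sqrt{(1-\varepsilon_X)\varepsilon_Y}\,G_i+\sqrt{\varepsilon_X(1-\varepsilon_Y)}\,G_j'+\sqrt{(1-\varepsilon_X)(1-\varepsilon_Y)}\,G_{ij},
\]
where the variables on the right are independent and standard normal. Use stars for the corresponding weights and measures. Slepian's inequality gives
\[
\E\max_{\alpha\in S}w_\alpha\ge\E\max_{\alpha\in S}w^*_\alpha=\sum_{\alpha\in S}\P^*_\alpha\big(Z^*_\alpha=\max_{\beta\in S}Z^*_\beta\big).
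\]

A competitor $\beta$ of $\alpha$ differs from it in the first coordinate only, in the second only, or in both. For these three types let $(\varepsilon,\varsigma)$ be $(\varepsilon_X,\varsigma_X)$, $(\varepsilon_Y,\varsigma_Y)$ and $(\varepsilon_X\varepsilon_Y,\varsigma_X+\varsigma_Y)$. There are at most $N^{\varsigma+o(1)}$ competitors of a given type. They all share with $Z^*_\alpha$ the same term of variance $\varepsilon$.

After this term is removed, the remainders have variance $1-\varepsilon$. Under $\P_\alpha^*$, that of $\alpha$ has mean $(1-\varepsilon)\theta\zeta$ and the others have mean zero. Compare them with $(1-\varepsilon)\theta'\zeta$, where $\sqrt\Theta<\theta'<\theta$. The probability that a competitor of this type wins is at most
\[
N^{-(1-\varepsilon)(\theta-\theta')^2}+N^{\varsigma-(1-\varepsilon)\theta'^2+o(1)}.
\]
Both exponents are negative. Since $\E\sum_{\alpha\in S}w_\alpha=|S|$, the lemma follows. \hfill$\Box$

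\subsection*{Proof of Lemma \ref{lem:walk}}

Choose unit vectors $x_\alpha$ with $\langle x_\alpha,x_\beta\rangle=r_{\alpha\beta}^2$. Define tensor-valued functions by $F_0=1$ and
\[
F_l(\alpha)=\sum_\beta K(\alpha,\beta)\,x_\beta\otimes F_{l-1}(\beta),
\]
and put $a_l^2=|\cI|^{-1}\sum_\alpha|F_l(\alpha)|^2$. We have $|F_l(\alpha)|\le1$, and all inner products below are nonnegative. First, $a_1\ge|\cI|^{-1}\sum_\alpha\langle F_1(\alpha),x_\alpha\rangle\ge\delta^2b$. For $l\ge1$, the symmetry of $K$ gives
\begin{align*}
a_{l+1}&\ge\frac1{|\cI|}\sum_\alpha\big\langle F_{l+1}(\alpha),\,x_\alpha\otimes x_\alpha\otimes F_{l-1}(\alpha)\big\rangle\\
&=\frac1{|\cI|}\sum_{\alpha,\beta}K(\alpha,\beta)\,r_{\alpha\beta}^2\,\big\langle F_l(\beta),\,x_\alpha\otimes F_{l-1}(\alpha)\big\rangle\ge\delta^2a_l^2 .
\end{align*}
So some $\alpha_0$ has $|F_k(\alpha_0)|^2\ge2\gamma$, where $\gamma>0$ depends only on $b,\delta,k$.

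Give a path $(\alpha_0,\beta_1,\ldots,\beta_k)$ the weight $K(\alpha_0,\beta_1)\cdots K(\beta_{k-1},\beta_k)$. These weights sum to at most one. The number $|F_k(\alpha_0)|^2$ is the weighted sum of $\prod_{l=1}^kr_{\alpha_l\beta_l}^2$ over pairs of paths $(\alpha_l)$ and $(\beta_l)$ from $\alpha_0$. Fix a path $(\alpha_l)$ for which the weighted sum over $(\beta_l)$ is at least $2\gamma$. The paths with some $r_{\alpha_l\beta_l}^2<\gamma$ contribute at most $\gamma$. All the others stay in $S$. Therefore $\gamma\le(K_S^k\mathbf 1)(\alpha_0)\le\|K_S\|_{\rm op}^k|\cI|^{1/2}$. \hfill$\Box$

\subsection*{Proof of Lemma \ref{lem:plant}}

With the convention $0/0=0$, define
\[
v_{\alpha\beta}=\frac{w_\alpha w_\beta}{W_\alpha}I(r_{\alpha\beta}\ge\delta,\ W_\alpha\ge N^\chi w_\alpha),\qquad V_\beta=\sum_\alpha v_{\alpha\beta},\qquad \hat K(\alpha,\alpha')=\sum_\beta\frac{v_{\alpha\beta}v_{\alpha'\beta}}{V_\beta},
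\]
and let $K=\E\hat K$. Both matrices are positive semidefinite with nonnegative entries. Row $\alpha$ of $\hat K$ sums to $w_\alpha I(W_\alpha\ge N^\chi w_\alpha)$, so row $\alpha$ of $K$ sums to $\pi_\alpha$. We record three properties of $K$.

\emph{Its diagonal is small.} Since $v_{\alpha\beta}\le N^{-\chi}w_\beta$, the trace of $K$ is at most $N^{-\chi}|\cI|$. So $\cI'=\{\alpha:K(\alpha,\alpha)\le N^{-\chi/2}\}$ omits only $o(N)$ indices.

\emph{It charges correlated pairs.} By the Cauchy--Schwarz inequality,
\[
\sum_{\alpha,\alpha'}v_{\alpha\beta}v_{\alpha'\beta}r_{\alpha\alpha'}\ge\Big(\sum_\alpha v_{\alpha\beta}r_{\alpha\beta}\Big)^2\ge\delta^2V_\beta^2 .
\]
Hence $\sum_{\alpha,\alpha'}K(\alpha,\alpha')r_{\alpha\alpha'}\ge\delta^2\sum_\alpha\pi_\alpha$. Let $K'$ keep only the entries of $K$ with $\alpha,\alpha'\in\cI'$ and $r_{\alpha\alpha'}\ge\delta^2/2$. Its total sum is at least $(\delta^2/2)\sum_\alpha\pi_\alpha-o(N)$.

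\emph{It has small norm on local sets.} Let $S\subset\cI'$ be local. Each off-diagonal pair in $S$ contains an index other than the maximizer of $w$. The off-diagonal entries of $\hat K_S$ therefore sum to at most $2(\sum_Sw_\alpha-\max_Sw_\alpha)$. By Lemma \ref{lem:local},
\[
\sum_{\alpha,\alpha'\in S}K(\alpha,\alpha')\le\epsilon_N|S|,\qquad \epsilon_N=2N^{-c}+N^{-\chi/2}.
\]
Let $f\ge0$ be supported on $S$. Integrating this bound over the level sets of $f^2$ gives $\sum K(\alpha,\alpha')(f_\alpha\wedge f_{\alpha'})^2\le\epsilon_N|f|^2$. The bound on the row sums gives $\sum K(\alpha,\alpha')(f_\alpha\vee f_{\alpha'})^2\le2|f|^2$. By the Cauchy--Schwarz inequality, $f^\top Kf\le\sqrt{2\epsilon_N}|f|^2$. Since $K$ is positive semidefinite and dominates $K'$ entrywise, every union $S$ of $l$ local sets satisfies
\begin{equation}\label{eq:norm}
\|K'_S\|_{\rm op}\le l\sqrt{2\epsilon_N}.
\end{equation}

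Suppose that $\sum_\alpha\pi_\alpha/N$ stays above a positive constant along a subsequence. Fix $k$ so large that $\epsilon_N^{k}=o(1/N)$, and apply Lemma \ref{lem:walk} to $K'$. The resulting $\gamma$ does not depend on $N$, and $\varphi_N\to0$. By \eqref{eq:xi}, the resulting set $S$ is eventually a union of $(k+1)|\cU|$ local sets. Then \eqref{eq:norm} gives $\|K'_S\|_{\rm op}^k=o(N^{-1/2})$. This contradicts Lemma \ref{lem:walk}, because $|\cI|=N|\cU|$. \hfill$\Box$

\end{document}
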